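# On the Convergence of AdaGrad beyond Finite Variance: The Learning Rate Selects the Width of the Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost sure convergence of AdaGrad has been studied under second-moment conditions, although gradient noise in deep learning often appears heavy-tailed. We determine what a single run of the unmodified norm form of AdaGrad does on both sides of this condition, at a fixed learning rate $\alpha$. First, for smooth losses that are not flat at infinity, a finite first moment suffices for stability. For additive i.i.d. noise and finitely many stationary points, the iterates converge if and only if the variance is finite. Second, under noise with tail index in $(1,2)$ in all directions, AdaGrad selects among local minima. On a Morse–Smale landscape it can settle in a minimum whose distance to all other basins exceeds $\alpha$, and it almost surely does not settle in one for which this distance is less than $\alpha$. The depth of the minimum and the size of the noise play no role. Third, if such noise vanishes at the global minimizers, AdaGrad converges to them almost surely from every initial point, for every sufficiently large $\alpha$.

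## 1 Introduction

Many learning problems ask for a minimizer of a non-convex loss $g:\mathbb R^N\to\mathbb R$, given unbiased estimates $G_n=\nabla g(\theta_n,\xi_n)$ of its gradient. Stochastic gradient descent (SGD) multiplies $G_n$ by a step size chosen in advance. AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) computes the step size from the observed gradients. Its norm form is

$$S_n=S_{n-1}+\|G_n\|^2,\qquad \theta_{n+1}=\theta_n-\frac{\alpha}{\sqrt{S_n}}\,G_n, \tag{1}$$

with constants $\alpha,S_0>0$.

Jin, Xing & He (2022) asked where a single run of (1) ends, as opposed to how its time averages behave. They insisted on the standard algorithm, in which $S_n$ contains the current gradient, and on allowing unbounded noise. They stated that, under a second-moment bound, the iterates converge almost surely to a connected set of stationary points. Two questions remain. Is the second moment needed? And which stationary points can be the outcome?

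The two questions are linked by the presence of $G_n$ in $S_n$. No step of (1) is longer than $\alpha$, and a sample that dominates all earlier ones produces a step of length nearly $\alpha$. We show that such steps recur forever exactly when the variance is infinite. We also show that, if the mean is finite, the iterates eventually have time to relax between any two of them. With finite mean and infinite variance, AdaGrad therefore keeps probing a ball of radius $\alpha$ around its current minimum.

Our contributions are as follows.

- We prove stability under a first-moment condition and show that finite variance is the exact condition for convergence (Theorems 1 and 2). A uniform variance bound is not sufficient when the noise law changes with $n$, so Theorem 3 of Jin, Xing & He (2022) needs an additional hypothesis (Example 1).
- We characterize the minima that a run visits infinitely often under heavy-tailed noise (Theorem 3). On Morse–Smale landscapes, they form a closed communicating class of a graph determined by $\alpha$ and the basins alone (Corollary 1). No small-learning-rate limit or diffusion approximation is involved.
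- We derive convergence to global minimizers on landscapes with spurious local minima (Theorem 4).

Section 2 discusses related work, Section 3 states the results, and Section 4 concludes. The theorems are proved in the Appendix.

## 2 Related work

**Convergence of AdaGrad:** Li & Orabona (2019) obtained almost sure results for a variant with delayed, faster-decaying step sizes. For (1), Jin, Wang & Wang (2024) proved stability under an affine variance bound by a stopping-time partition. They proved convergence when the stochastic gradients are, in addition, bounded near stationary points. Ou & Wang (2026) used rare noise pulses to exclude uniform last-iterate rates, on instances that still converge.

**AdaGrad with heavy-tailed noise:** Evidence for heavy tails was given by Şimşekli et al. (2019) and Zhang et al. (2020). Liu (2026) proved rates for averaged gradient norms. The preprint arXiv:2612.48379 identifies a moment threshold for convergence of time averages over all smooth losses. These results do not locate the iterates.

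**Heavy tails and wide minima:** Imkeller & Pavlyukevich (2008) showed that a diffusion with small Lévy noise leaves a well by one large jump, so that width matters more than depth. Pavlyukevich (2008) studied decreasing noise, and Zhou et al. (2020) compared SGD with Adam in a Lévy model. The closest works to our Theorem 3 are Wang, Oh & Rhee (2022) and Wang & Rhee (2023). They show that clipped SGD favors the widest minima in the limit where its constant step size tends to zero. The idea that bounded jumps favor wide minima is theirs. We prove an almost sure statement for one infinite run of an unclipped algorithm with fixed hyperparameters, whose step size is itself driven by the jumps.

## 3 Main results

Let $J=\{\theta:\nabla g(\theta)=0\}$, let $\Phi_t$ be the flow of $\dot\theta=-\nabla g(\theta)$, and put $A^r=\{\theta:d(\theta,A)\le r\}$. We write $\mathbb P_n$ and $\mathbb E_n$ for conditioning on the past before $G_n$ is drawn. Unless stated otherwise, $\theta_1$, $S_0$ and $\alpha$ are arbitrary.

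### 3.1 Stability and convergence of AdaGrad

**Assumption 1 (Loss function).**

1. $g\ge0$, and $\nabla g$ is $L$-Lipschitz.
2. $g(\theta)\to\infty$ and $\liminf\|\nabla g(\theta)\|>0$ as $\|\theta\|\to\infty$.
3. $g(J)$ contains no interval.

Condition 3 holds for $g\in C^N$ by Sard's theorem. It makes $g$ constant on each connected component of $J$.

**Definition 1 (Valley).** A *valley* is a component $K$ of $J$ that has a neighborhood in which $g>g(K)$ and $\nabla g\ne0$ off $K$. Its *basin* is the open set of points whose flow line tends to $K$.

**Assumption 2 (Integrable noise).** $\mathbb E_nG_n=\nabla g(\theta_n)$, and there is a random variable $Z\ge1$ with $\mathbb EZ<\infty$ such that, for all $t>0$,

$$\mathbb P_n\big(\|G_n\|>t\,(1+\|\nabla g(\theta_n)\|)\big)\le h(t):=\mathbb P(Z>t).$$

An affine variance bound implies this, with $h(t)=\min(1,C/t^2)$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold almost surely.*

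1. *$\sup_n\|\theta_n\|<\infty$ and $\frac1T\sum_{n\le T}\|\nabla g(\theta_n)\|^2\to0$.*
2. *$\min\{\|\theta_{n+1}-\theta_n\|,\ d(\theta_n,J)\}\to0$.*
3. *If $\|\theta_{n+1}-\theta_n\|\to0$, then $d(\theta_n,J^*)\to0$ for a component $J^*$ of $J$.*

By part 2, long steps eventually start only near stationary points. If $G_n$ is bounded there, the steps vanish and convergence follows without a second moment. To treat unbounded noise, we require the envelope $Z$ to have the right size.

**Assumption 3 (Attained envelope).** For each compact $D$ there is $c_D>0$ such that $\mathbb P_n(\|G_n\|>c_Dt)\ge c_Dh(t)$ for all $t>0$ whenever $\theta_n\in D$.

If $G_n=\nabla g(\theta_n)+\xi_n$, with $\xi_n$ i.i.d., centered and not identically zero, then Assumptions 2 and 3 hold with $Z=\max(1,\|\xi_1\|)$.

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

1. *If $\mathbb EZ^2<\infty$, the iterates converge almost surely to a component of $J$. Every valley has a neighborhood from which they converge to that valley with probability tending to one as $S_0\to\infty$.*
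2. *If $\mathbb EZ^2=\infty$, then $\limsup_n\|\theta_{n+1}-\theta_n\|=\alpha$ almost surely. In particular, the iterates converge to no set of diameter less than $\alpha$.*

**Example 1.** Let $g(\theta,\xi)=\theta^2/2+\xi\theta$. Let the $\xi_n$ be independent, equal to $\pm\sqrt n$ with probability $1/(2n)$ each, and zero otherwise. Every $\xi_n$ has variance one, and Assumptions 1 and 5 of Jin, Xing & He (2022) hold. Nevertheless $\mathbb P(\theta_n\to0)=0$, also for their choice $S_0=0$ with $\theta_1=0$.

To see this, let $n_1<n_2<\cdots$ be the times with $\xi_n\neq0$, and put $A_i=n_1+\dots+n_i$. The strong law for independent indicators gives $\log n_i\sim i$. If $\theta_n\to0$, then $G_{n_i}^2\sim n_i$, $S_{n_i}\le2A_i+o(n_i)$ and $G_n^2/S_n\to0$. Hence $n_i/A_i\to0$. This gives $\log A_i=o(i)$, a contradiction.

### 3.2 Selection of wide minima

With finite variance, every valley can capture the iterates, however narrow it is. We now turn to infinite variance.

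**Assumption 4 (Heavy tails in all directions).** The function $h$ is regularly varying with index $-p$, where $1<p<2$. For each compact $D$ and each open ball $U$, there are $c,t_0>0$ such that $\mathbb P_n(G_n\in tU)\ge c\,h(t)$ for $t\ge t_0$ whenever $\theta_n\in D$.

Additive isotropic stable or Student noise of index $p$ satisfies this. So does any bounded noise plus an arbitrarily small independent multiple of such a vector.

**Assumption 5 (Morse–Bott landscape).** The loss is $C^\infty$, and $J$ has finitely many components. Each is a smooth submanifold whose tangent spaces are the kernels of $\nabla^2g$.

Manifolds of minimizers are allowed. A component that is not a valley has a negative Hessian eigenvalue at every point, and we call it a *saddle component*. Let $K_1,\dots,K_m$ be the valleys and $B_1,\dots,B_m$ their basins.

**Definition 2 (Reachability).** Let $\widehat B_j\supseteq B_j$ be the set of points joined to $K_j$ by a broken flow line. That is, $x\in\widehat B_j$ if $\Phi_t(x)$ tends to a component $C_0$, and there are components $C_0,\dots,C_k=K_j$ with a flow line from each to the next. Write

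$$i\to j\ \text{ if }\ d(K_i,B_j)<\alpha,\qquad\qquad i\rightsquigarrow j\ \text{ if }\ d(K_i,\widehat B_j)\le\alpha .$$

The outcome of a run is the random set $\mathcal C=\{i:\liminf_n d(\theta_n,K_i)=0\}$.

**Theorem 3.** *Suppose Assumptions 1, 2, 4 and 5 hold.*

1. *$\mathcal C\neq\emptyset$ almost surely, and $d(\theta_n,\bigcup_{i\in\mathcal C}K_i)\to0$ in probability.*
2. *Almost surely, for each $i\in\mathcal C$, every point of $K_i^\alpha$ is a limit point of $(\theta_n)$, and $i\to j$ implies $j\in\mathcal C$.*
3. *Almost surely, each element of $\mathcal C$ is joined to each other element by a $\rightsquigarrow$-path.*
4. *Every nonempty set closed under $\rightsquigarrow$ contains $\mathcal C$ with positive probability.*

The loss is *Morse–Smale* if its stationary points are nondegenerate and their stable and unstable manifolds meet transversally. This is the usual generic condition on a gradient flow. Define the *width* of $K_i$ by $w_i=\min_{j\ne i}d(K_i,B_j)$.

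**Corollary 1.** *In Theorem 3, let $g$ be Morse–Smale. Then*

$$\mathbb P(\mathcal C=\{i\})>0\ \text{ if }\alpha<w_i,\qquad\qquad \mathbb P(\mathcal C=\{i\})=0\ \text{ if }\alpha>w_i .$$

*If $\alpha$ is none of the finitely many numbers $d(K_i,B_j)$, the values that $\mathcal C$ takes with positive probability are exactly the closed communicating classes of the graph $\to$.*

For example, take a double well with minimizers $x_1<x_2$ separated by a maximum at $z$, and let $x_2-z<\alpha<z-x_1$. Then $\theta_n\to x_1$ in probability from every initial point. This holds however high the barrier is, and even if $x_2$ is deeper.

A deterministic schedule $\epsilon_n$ produces no such length scale. For i.i.d. regularly varying noise, the Borel–Cantelli lemmas show that $\limsup\epsilon_n\|\xi_n\|$ is either $0$ or $\infty$.

### 3.3 Convergence to global minima

Let $K^*=\arg\min g$, which is a union of valleys.

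**Theorem 4.** *Suppose Assumptions 1, 2 and 5 hold, and that every valley outside $K^*$ has a point of lower loss at distance less than $\alpha$. The last condition is automatic if $\alpha>\operatorname{diam}J$.*

1. *If Assumption 4 holds and $K_i^\alpha\subset B_i$ for each $K_i\subset K^*$, then $d(\theta_n,K^*)\to0$ in probability.*
2. *Suppose instead that Assumption 4 holds for compact sets disjoint from $K^*$, and that, for $\theta_n$ near $K^*$,*
$$\mathbb P_n\big(\|G_n\|>Ct\,d(\theta_n,K^*)\big)\le h(t)\qquad(t>0).$$
*Then the iterates converge almost surely to a component of $K^*$.*

Part 2 models interpolation and requires no width of $K^*$. An example is $G_n=\nabla g(\theta_n)+\min\{1,\sqrt{g(\theta_n)}\}\,\xi_n$, with $\min g=0$ and $\xi_n$ isotropic $p$-stable. Wojtowytsch (2023) used noise that vanishes at minimizers to prove global convergence of SGD with a constant step size. At a spurious minimum, AdaGrad's step size tends to zero, and it is the infinite variance that makes escape certain.

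## 4 Conclusion and Future Work

Finite variance separates two behaviors of AdaGrad. With it, the iterates converge and any valley can be the limit. With heavier tails they remain stable, and the learning rate becomes the smallest width of a valley in which they can settle.

The results are asymptotic and make no claim of efficiency in high dimension. The selection theorem does not treat $p=2$ or noise that is heavy in only some directions. We also leave open the coordinate-wise algorithm, whose basins change with its preconditioner.

## A Appendix Outline

Appendix B proves Theorems 1 and 2. Appendix C proves Theorem 3, Corollary 1 and Theorem 4. Each begins with its lemmas and a proof outline.

Positive constants $c,C$ may change from line to line. They may depend on $g$, $\alpha$, the constants in the assumptions and fixed tolerances, but not on $n$, $\theta_1$ or $S_0$. "Borel–Cantelli" includes Lévy's conditional version.

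## B Stability and convergence of AdaGrad

Assumptions 1 and 2 are in force. Put

$$s_n=\sqrt{S_{n-1}},\qquad \Delta_n=\theta_{n+1}-\theta_n,\qquad \gamma_n=1+\|\nabla g(\theta_n)\|,$$

$$t_n=\sum_{k<n}\frac{\alpha}{s_k},\qquad M_n=\sum_{k<n}(\Delta_k-\mathbb E_k\Delta_k).$$

Durations are measured on the clock $t_n$. Step $n$ has *scale* $j$ if $2^j\le s_n<2^{j+1}$.

Define the nonincreasing functions

$$q(s)=\mathbb E\min(1,Z^2/s^2),\qquad b(s)=\mathbb E\big[Z\min(1,Z^2/s^2)\big].$$

Dividing $s$ by $\lambda\ge1$ multiplies either function by at most $\lambda^2$. Dominated convergence and the inequality $\sum_{j\ge0}\min(2^j,Z^2/2^j)\le4Z$ give

$$b(s)\to0,\qquad s\,q(s)\to0,\qquad \sum_{j\ge0}2^jq(2^j)\le4\,\mathbb EZ. \tag{2}$$

Fix $R_0>\max g(J)$ and let $D_0=\{g\le R_0\}$. Choose $R_1$ with $D_0^\alpha\subset D_1:=\{g\le R_1\}$, and let $D=\{g\le R_1+1\}$. These sets are compact.

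A finite or infinite stretch $\theta_k,\dots,\theta_l$ is a *$\delta$-orbit* if its time increments are at most $\delta$ and

$$\|\theta_n-\Phi_{t_n-t_m}(\theta_m)\|\le\delta\quad\text{whenever }k\le m\le n\le l\text{ and }t_n-t_m\le1/\delta .$$

This notion and the deterministic Lemmas 3 and 7 follow the approach of Benaïm & Hirsch (1996).

A property holds *from a late start* if its probability tends to one as $S_0\to\infty$. The convergence must be uniform over $\theta_1\in D_0$ and over noises satisfying the assumptions with the same $h$ and constants.

**Lemma 1.**

1. *$\mathbb E_n\|\Delta_n\|^2\le\alpha^2q(s_n/\gamma_n)$ and $\big\|\mathbb E_n\Delta_n+\frac\alpha{s_n}\nabla g(\theta_n)\big\|\le\frac{\alpha\gamma_n}{s_n}\,b(s_n/\gamma_n)$.*
2. *The sum of $\|\Delta_n\|^2$ over any one scale is at most $3\alpha^2$.*
3. *For each $\delta>0$ there is $\varepsilon>0$ with the following property. Suppose $s_k\ge1/\varepsilon$, $\theta_k,\dots,\theta_{l-1}\in D$, and $\|M_n-M_m\|\le6\varepsilon$ whenever $k\le m\le n\le l$ and $t_n-t_m\le1/\delta$. Then $\theta_k,\dots,\theta_l$ is a $\delta$-orbit.*

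**Lemma 2.** *Almost surely, if $S_\infty<\infty$ then $\Delta_n\to0$ and $\nabla g(\theta_n)\to0$, and if $S_\infty=\infty$ then $\theta_n\in D_0$ infinitely often.*

**Lemma 3.**

1. *Let $A,P$ be compact with $A\subset\operatorname{int}P$, and suppose $d(\Phi_t(x),A)\to0$ uniformly on $P$. For each $r>0$ there is $T$ such that the following holds for all small $\delta$. A $\delta$-orbit starting in $P$ stays within $r$ of $\bigcup_{t\ge0}\Phi_t(P)$, and lies in $A^r$ once time $T$ has elapsed.*
2. *For each $\eta>0$ there is $m_\eta$ such that, for all small $\delta$, the times at which a $\delta$-orbit in $D$ has $\|\nabla g\|\ge\eta$ are covered by $m_\eta$ intervals of length $2$.*
3. *For each valley $K$ and $r>0$ there is $r'>0$ such that, for all small $\delta$, a $\delta$-orbit starting in $K^{r'}$ stays in $K^r$.*

**Lemma 4.** *For all $\delta,\eta>0$ there is $\varepsilon>0$ such that the following hold from a late start.*

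1. *$\theta_n\in D$ for all $n$, and $t_n\to\infty$.*
2. *Every stretch whose steps have length at most $\varepsilon$ is a $\delta$-orbit.*
3. *No $n$ has both $\|\Delta_n\|>\eta$ and $\|\nabla g(\theta_n)\|\ge\eta$.*

### B.1 Proof Outline of Theorems 1 and 2

Step 1: The iterates return to $D_0$, so it suffices to analyze late starts.

Step 2: Each scale carries bounded quadratic variation. It therefore contains a bounded expected number of disturbances of a given size.

Step 3: A disturbance at scale $j$ is followed by another within bounded time with probability $O(2^jq(2^j))$. By (2), these probabilities are summable.

Step 4: It remains to decide whether long steps occur infinitely often. This depends on $\mathbb EZ^2$.

### B.2 Proof of Lemma 1

Part 1 follows from stochastic domination and the inequalities

$$\frac{x^2}{s^2+x^2}\le\min\Big(1,\frac{x^2}{s^2}\Big),\qquad 0\le\frac1s-\frac1{\sqrt{s^2+x^2}}\le\frac1s\min\Big(1,\frac{x^2}{s^2}\Big).$$

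For part 2, use $\|\Delta_n\|\le\alpha$ for the last step of the scale and $\|\Delta_n\|^2\le\alpha^2\log(S_n/S_{n-1})$ for the others.

For part 3, part 1 exhibits the iterates as an Euler scheme for $\Phi$, perturbed by $M$ and by a drift of size at most $Cb(s_k)$. By the discrete Gronwall inequality, the error over time $1/\delta$ is at most

$$e^{L/\delta}\big(6\varepsilon+C\delta^{-1}(b(s_k)+1/s_k)\big).$$

This is at most $\delta$ for small $\varepsilon$. ∎

### B.3 Proof of Lemma 2

When $\|\nabla g(\theta_n)\|\ge\eta$, the ratio $\|G_n\|/\|\nabla g(\theta_n)\|$ has conditional mean at least one and is dominated by $(1+1/\eta)Z$. By uniform integrability,

$$\mathbb P_n\big(\|G_n\|\ge\tfrac12\|\nabla g(\theta_n)\|\big)\ge\pi_\eta>0. \tag{3}$$

If $S_\infty<\infty$, then $G_n\to0$. Hence $\Delta_n\to0$, and (3) with Borel–Cantelli gives $\nabla g(\theta_n)\to0$.

Now let $S_\infty=\infty$. We first show that $\gamma_n/s_n\to0$. For an integer $m\ge2$, consider the first $k_m=\lfloor m/(2L\alpha)\rfloor$ indices with $\|\nabla g(\theta_n)\|\ge m/2$. By (3) and Azuma's inequality, the probability that they all exist and fewer than $\pi_1k_m/2$ of them have $\|G_n\|\ge m/4$ is at most $Ce^{-cm}$. So this happens for only finitely many $m$.

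The gradient changes by at most $L\alpha$ per step. For large $m$, the inequality $\|\nabla g(\theta_n)\|\ge m$ therefore forces these $k_m$ indices to precede $n$, and then $s_n^2\ge cm^3$. Since $s_n\to\infty$, it follows that $\gamma_n/s_n\to0$.

Outside $D_0$ we have $\|\nabla g(\theta_n)\|\ge c\gamma_n$. By Lemma 1 and (2), if $\theta_n\notin D_0$ and $s_n/\gamma_n$ exceeds a suitable constant, then

$$\mathbb E_ng(\theta_{n+1})-g(\theta_n)\le-\frac{\alpha\|\nabla g(\theta_n)\|^2}{s_n}+\frac{\alpha\gamma_n^2}{s_n}b\Big(\frac{s_n}{\gamma_n}\Big)+\frac{L\alpha^2}2q\Big(\frac{s_n}{\gamma_n}\Big)\le-\frac{c\gamma_n^2}{s_n}.$$

Start at any fixed index and stop when one of these two conditions fails. Since $g\ge0$, the stopped sum of $\gamma_n/s_n$ has finite mean, and so does the stopped sum of $\|G_n\|/s_n$. If stopping never occurs, the inequality $s_{n+1}\le s_n(1+\|G_n\|/s_n)$ shows that $s_n$ is bounded. Thus $D_0$ is visited infinitely often on $\{S_\infty=\infty\}$. ∎

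### B.4 Proof of Lemma 3

*Part 1.* Shrink $r$ so that $A^r\subset P$. Choose $T\ge1$ with $\Phi_t(P)\subset A^{r/2}$ for $t\ge T$, and let $\delta\le\min\{r/2,1/(2T+1)\}$. Up to elapsed time $2T+1$, compare the orbit with the flow from its first point. For a later point, compare with the flow from a point between $T$ and $T+1$ earlier, which lies in $A^r\subset P$ by induction.

*Part 2.* Let $u\notin g(J)$ with $u>\min g$. Apply part 1 with $P=\{g\le u\}$ and a slightly smaller sublevel set $A$. Given $\kappa>0$, it shows that a $\delta$-orbit entering $\{g\le u\}$ remains in $\{g\le u+\kappa\}$, provided $\delta$ is small.

Choose $\kappa>0$ such that $g(\Phi_1(x))\le g(x)-4\kappa$ whenever $x\in D$ and $\|\nabla g(x)\|\ge\eta$. Choose finitely many values $u\notin g(J)$ meeting every subinterval of $g(D)$ of length $\kappa$.

If $\|\nabla g(\theta_n)\|\ge\eta$, then within time $2$ the loss is at most $g(\theta_n)-3\kappa$. From then on it stays at most $g(\theta_n)-\kappa$. Visits separated by time $2$ therefore number at most $1+(R_1+1)/\kappa$.

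*Part 3.* For small $r$, and then small $\kappa$, the set $P=K^{r/2}\cap\{g\le g(K)+\kappa\}$ is a forward invariant neighborhood of $K$ that is uniformly attracted to $K$. Apply part 1 with tolerance $r/2$. ∎

### B.5 Proof of Lemma 4

Apply Lemma 3.1 with $P=D_1$ and $A=\{g\le R\}$, where $\max g(J)<R<R_0$. After decreasing $\delta\le1$, every $\delta$-orbit from $D_1$ stays in $D$ and lies in $D_0$ after time $1/\delta$. We may also assume that Lemma 3.2 applies. Take $\varepsilon$ from Lemma 1.3, and let $S_0$ be large.

Define $\tau_0=1$ and

$$\tau_{i+1}=\inf\{n>\tau_i:\ \|M_n-M_{\tau_i}\|>\varepsilon\ \text{ or }\ s_n\ge2s_{\tau_i}\}.$$

Epoch $i$ consists of the indices $\tau_i\le n<\tau_{i+1}$. If it starts in $D_1$, induction on $n$ with Lemma 1.3 shows that it is a $\delta$-orbit in $D$.

Call an epoch *short* if it is finite and $t_{\tau_{i+1}}-t_{\tau_i}\le1+1/\delta$. Call it *bad* if it starts in $D_1$ and is either short or contains an index violating part 3.

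*Probability that an epoch is bad.* Condition on its start, and put $s=s_{\tau_i}$. Each step of the epoch takes time at least $\alpha/(2s)$, so a short epoch has at most $Cs$ steps.

Within that many steps, Doob's inequality bounds the probability that $M$ moves by more than $\varepsilon$ by $Csq(s)$. Doubling $s$ requires $\sum\min(1,\|G_n\|^2/s^2)\ge1$, which also has probability at most $Csq(s)$.

By Lemma 3.2, at most $Cs$ indices in the epoch have $\|\nabla g(\theta_n)\|\ge\eta$. At each of them, $\mathbb P_n(\|\Delta_n\|>\eta)\le Cq(s)$. Altogether, the epoch is bad with conditional probability at most $Csq(s)$.

*Number of epochs.* Let $\nu_j$ be the number of epochs starting at scale $j$. All but the last lie entirely in that scale and end because $M$ has moved by more than $\varepsilon$. Restrict the increments of $M$ to scale $j$. Orthogonality of martingale increments and Lemma 1.2 give $\varepsilon^2(\mathbb E\nu_j-1)\le3\alpha^2$. Hence, by (2),

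$$\mathbb P(\text{some epoch is bad})\le C\sum_{j:\,2^{j+1}>s_1}2^jq(2^j)\longrightarrow0\qquad(S_0\to\infty).$$

*Conclusion.* Suppose no epoch is bad. A finite epoch starting in $D_1$ then has its last point in $D_0$, so the next epoch starts in $D_0^\alpha\subset D_1$. Thus all epochs start in $D_1$ and none is short. In an infinite epoch $s_n$ is bounded, so $t_n\to\infty$ in every case. This proves parts 1 and 3.

A window of duration $1/\delta$ meets at most two epochs. Suppose its steps have length at most $\varepsilon$. Since $\|\mathbb E_n\Delta_n\|\le C/s_1\le\varepsilon$, the martingale $M$ oscillates by at most $6\varepsilon$ in the window. Lemma 1.3 gives part 2. ∎

### B.6 Proof of Theorem 1

Restart the process at the first $n$ with $\theta_n\in D_0$ and $s_n\ge2^j$. By Lemma 2, this time is finite on $\{S_\infty=\infty\}$. The restarted process satisfies the same conditional assumptions. Letting $j\to\infty$ gives the following principle:

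> **(R)** A property that holds from a late start holds from some time on, almost surely on $\{S_\infty=\infty\}$.

On this event, Lemma 4 gives part 2 and shows that $\theta_n\in D$ eventually. If also $\Delta_n\to0$, a tail of the sequence is a $\delta$-orbit for any given $\delta$. Lemma 3.2 and $t_n\to\infty$ then give $\nabla g(\theta_n)\to0$. On $\{S_\infty<\infty\}$, the same conclusions follow from Lemma 2. A bounded sequence with vanishing steps has a connected limit set, which proves part 3.

It remains to treat time averages. Multiply the descent inequality by $\sqrt{S_n}$ and sum by parts to get

$$\alpha\sum_{n\le T}\nabla g(\theta_n)^{\mathsf T}G_n\le\Big(\sup_ng(\theta_n)+L\alpha^2\Big)\sqrt{S_T}.$$

By (2), $\sum_nq(n)<\infty$. Hence $\sum\|G_n\|^2/n^2<\infty$ almost surely, so $S_T=o(T^2)$ and $\|G_n\|\le n$ eventually.

Put $X_n=\nabla g(\theta_n)^{\mathsf T}G_n\,\mathbf 1\{\theta_n\in D,\ \|G_n\|\le n\}$. The martingale $\sum(X_n-\mathbb E_nX_n)/n$ is bounded in $L^2$. Moreover, $\mathbb E_nX_n-\|\nabla g(\theta_n)\|^2\to0$, because $\mathbb EZ<\infty$. Kronecker's lemma and the displayed bound give $\sum_{n\le T}\|\nabla g(\theta_n)\|^2=o(T)$. ∎

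### B.7 Proof of Theorem 2

Since $h(1/2)=1$, each step from $D$ increases $S_n$ by at least $c_D^2/4$ with conditional probability at least $c_D$. Thus $S_\infty=\infty$ almost surely, and the expected number of steps from $D$ at scale $j\ge0$ is at most $C4^j$. Put $\gamma=\max_D(1+\|\nabla g\|)$.

*Part 1.* A step from $D$ at scale $j$ is longer than $\varepsilon$ with probability at most $h(\varepsilon2^j/(\alpha\gamma))$. If $\mathbb EZ^2<\infty$, then

$$\sum_j4^j\,h\big(\varepsilon2^j/(\alpha\gamma)\big)<\infty .$$

Hence $\Delta_n\to0$, and Theorem 1 gives convergence. From a late start no step is longer than $\varepsilon$, so the whole sequence is a $\delta$-orbit. Lemma 3.3 gives the statement about valleys.

*Part 2.* We need a conditional form of a theorem of Kesten (1971), and give a direct proof. Let

$$H(x)=\mathbb P(\gamma^2Z^2>x),\qquad \mu(x)=\mathbb E\min(\gamma^2Z^2,x).$$

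Fix $\Lambda\ge1$. The function $f(x)=\log\mu(\Lambda x)$ is concave and unbounded, with right derivative $\Lambda H(\Lambda x)/\mu(\Lambda x)$. For $\theta_n\in D$, the nonnegative variable

$$Y_n=f\big(S_{n-1}+\min(\|G_n\|^2,\Lambda S_{n-1})\big)-f(S_{n-1})$$

therefore satisfies $\mathbb E_nY_n\le\Lambda H(\Lambda S_{n-1})$.

On the event $\sum H(\Lambda S_{n-1})<\infty$, we get $\sum Y_n<\infty$, and $\|G_n\|^2\le\Lambda S_{n-1}$ eventually. Then $f(S_n)$ is bounded, which contradicts $S_\infty=\infty$.

Consequently $\sum h(\sqrt\Lambda\,s_n/\gamma)=\infty$ almost surely for every $\Lambda$. Assumption 3 and Borel–Cantelli give $\limsup\|G_n\|/s_n=\infty$. Equivalently, $\limsup\|\Delta_n\|=\alpha$. ∎

## C Selection of minima

Assumptions 1, 2, 4 and 5 are in force, except in the proof of Theorem 4.2. Write $\mathcal K=\bigcup_iK_i$. Assumption 4 implies Assumption 3 and $\mathbb EZ^2=\infty$. Hence $S_\infty=\infty$ and $\limsup\|\Delta_n\|=\alpha$ almost surely.

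For $1<p<2$, Karamata's theorem (Bingham et al., 1987) gives $\mathbb E[Z^2;Z\le s]\le Cs^2h(s)$ and $\mathbb E[Z;Z>s]\le Csh(s)$ for large $s$. Thus $q(s)+b(s)/s\le Ch(s)$.

Let $F$ be smooth, and let $|F|_2$ bound its first two derivatives on $D^\alpha$. For $\theta_n\in D$ and large $s_n$, Lemma 1 and Taylor's formula give

$$\mathbb E_nF(\theta_{n+1})-F(\theta_n)\le-\frac\alpha{s_n}\nabla F(\theta_n)^{\mathsf T}\nabla g(\theta_n)+C|F|_2\,h(s_n). \tag{4}$$

The step $\Delta_n$ is the image of $G_n/s_n$ under the map $y\mapsto-\alpha y/\sqrt{1+\|y\|^2}$. This is a homeomorphism onto the open ball of radius $\alpha$. For each nonempty open subset $W$ of that ball, Assumption 4 therefore gives

$$\mathbb P_n(\Delta_n\in W)\ge c_W\,h(s_n) \tag{5}$$

when $\theta_n$ lies in a given compact set and $s_n$ is large.

**Lemma 5.** *Let $\lambda=(p-1)/10$ and $r>0$. Let $Q_j$ count the steps of scale $j$, before the first exit from $D$, at which $\theta_n\notin\mathcal K^r$. Then $\mathbb EQ_j\le2^{j(p-\lambda)}$ for all large $j$, uniformly in $\theta_1\in D_0$ and $S_0$.*

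**Lemma 6.** *Almost surely, $\sum_nh(s_n)\mathbf 1\{\theta_n\in U\}=\infty$ for every neighborhood $U$ of every limit point of $(\theta_n)$ in $\mathcal K$.*

**Lemma 7.** *If $i\not\rightsquigarrow j$, then for all small $r$ and $\delta$, no $\delta$-orbit in $D$ leads from $K_i^{\alpha+r}$ to $K_j^r$.*

### C.1 Proof Outline of Theorems 3 and 4

Step 1: Small jumps are much more frequent than long ones, and they remove the iterates from saddle components. So long steps eventually start only near valleys.

Step 2: Near a valley, the iterates stay long enough to make every jump of length less than $\alpha$ infinitely often.

Step 3: Between visits to valleys, the iterates make one jump and then follow a broken flow line. This excludes all other transitions.

Step 4: If the noise vanishes at $K^*$, a supermartingale shows that a close approach to $K^*$ is final with high probability.

### C.2 Proof of Lemma 5

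Put $s=2^j$ and $\rho=s^{-\lambda}$. All sums and counts refer to steps of scale $j$ before the exit from $D$. Each such step ends the scale with conditional probability at least $ch(s)$, so their expected number is at most $C/h(s)$.

Summing (4) with $F=g$ gives $\mathbb E\sum\|\nabla g(\theta_n)\|^2\le Cs$. By Assumption 5, $\|\nabla g\|\ge c\,d(\cdot,J)$ on $D$. Hence

$$\mathbb E\,\#\{n:d(\theta_n,J)>\rho^2\}\le Cs\rho^{-4}. \tag{6}$$

Let $\Sigma$ be a saddle component with value $u$. By compactness, there are $\kappa,r_1>0$ such that each $x\in\Sigma$ has a unit vector $e$ for which

$$g(x+\rho y)\le u-2\kappa\rho^2\qquad\text{if }\|y-e\|\le2r_1\text{ and }\rho\text{ is small}.$$

Suppose $\|\theta_n-x\|\le\rho^2$ and $-\alpha G_n/(\rho s_n)$ is within $r_1$ of $e$. Then $\theta_{n+1}=x+\rho y$ with $\|y-e\|\le r_1+O(\rho)$. By Assumption 4, this event has conditional probability at least $ch(\rho s)$. The constant is uniform in $e$, because each of the balls involved contains one of finitely many fixed balls.

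Let $F=\chi((g-u)/\rho^2)$, where $\chi$ is smooth and nondecreasing, equal to $0$ below $-2\kappa$ and to $1$ above $-\kappa$. Then $\nabla F^{\mathsf T}\nabla g\ge0$ and $|F|_2\le C\rho^{-4}$. We bound the conditional mean increment of $F$ in three cases.

- If $d(\theta_n,J)>\rho^2$, it is at most $C\rho^{-4}h(s)$, by (4).
- If $\theta_n$ is within $\rho^2$ of a component with value at least $u$, then $F(\theta_n)=1$ and the increment is nonpositive. When this component is $\Sigma$, its mean is at most $-ch(\rho s)$.
- If $\theta_n$ is within $\rho^2$ of a component with value less than $u$, then $F$ changes only if $\|\Delta_n\|\ge c$. The mean increment is at most $Ch(s)$.

Since $0\le F\le1$, optional stopping and (6) give

$$c\,h(\rho s)\,\mathbb E\,\#\{n:d(\theta_n,\Sigma)\le\rho^2\}\le C+Cs\rho^{-8}h(s)\le C.$$

The last inequality uses $h(s)=s^{-p+o(1)}$ and $1+8\lambda<p$. Once $\rho^2\le r$, summing over saddle components yields

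$$\mathbb EQ_j\le Cs^{1+4\lambda}+\frac{C}{h(s^{1-\lambda})}=Cs^{p-6\lambda}+s^{p-p\lambda+o(1)}\le s^{p-\lambda}.\qquad∎$$

### C.3 Proof of Lemma 6

Fix $y\in K_i$, and let $\pi$ be the nearest-point projection onto $K_i$, which is smooth near $K_i$. Its use to control tangential motion is familiar from Fehrman et al. (2020).

The range of the Hessian on $K_i$ is normal to $K_i$, so $D\pi(\theta)\nabla g(\theta)=O(d(\theta,K_i)^2)$. Also $\|\nabla g(\theta)\|^2\ge c\,d(\theta,K_i)^2$. Therefore

$$F_0(\theta)=\|\pi(\theta)-y\|^2+g(\theta)-g(y)$$

satisfies $\nabla F_0^{\mathsf T}\nabla g\ge0$ on every small ball $B(y,r)$. It is positive there except at $y$.

Compose $F_0$ with a nondecreasing cutoff and extend by a constant. This gives a smooth $F$ with values in $[0,1]$ and $\nabla F^{\mathsf T}\nabla g\ge0$, equal to $0$ on a ball $B(y,r')$ and to $1$ outside $B(y,r)$.

Start at a stopping time with $\theta_n\in B(y,r')$ and $s_n=s$ large. By (4), the probability of leaving $B(y,r)$ within $k$ steps is at most $Ckh(s)$. The probability that $s_n$ doubles during these steps, up to the exit, is at most $Ckq(s)\le Ckh(s)$.

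Take $k=\lfloor c/h(s)\rfloor$ with $c$ small. With probability at least $1/2$, neither event occurs. The visit then contributes at least $kh(2s)\ge c'>0$ to $\sum h(s_n)\mathbf 1\{\theta_n\in B(y,r)\}$. By Borel–Cantelli, this sum is infinite if $B(y,r')$ is visited infinitely often.

For each small rational $r$, cover $\mathcal K$ by finitely many of the open balls $B(y,r')$. A limit point $x\in\mathcal K$ lies in one of them, and the corresponding $B(y,r)$ is contained in $B(x,2r)$. ∎

### C.4 Proof of Lemma 7

Consider $\delta_k$-orbits in $D$, with $\delta_k\to0$, whose first points tend to $x$ and whose last points tend to $K_j$. By compactness, it suffices to prove $x\in\widehat B_j$. Let $C_0$ be the component to which $\Phi_t(x)$ tends. We use induction on the finitely many possible values of $g(C_0)$.

If $C_0=K_j$, there is nothing to prove. Otherwise the durations of the orbits tend to infinity, since a bounded subsequence would force $x\in K_j$. So the orbits contain points at distance $o(1)$ from $C_0$.

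Choose $r_0$ such that $C_0^{2r_0}$ contains no other stationary point. Along a subsequence, the first subsequent points outside $C_0^{r_0}$ converge to some $y$ with $d(y,C_0)=r_0$. The time taken to exit tends to infinity, because the points of $C_0$ are fixed by the flow. It follows that $\Phi_{-t}(y)\in C_0^{r_0}$ for all $t>0$, and hence $\Phi_{-t}(y)$ tends to $C_0$.

Since $y$ is not stationary, its forward limit component has a smaller value than $C_0$. The induction hypothesis, applied to the remaining parts of the orbits, gives $y\in\widehat B_j$. Hence $x\in\widehat B_j$. ∎

### C.5 Proof of Theorem 3

Fix $r,\delta>0$, and take $\varepsilon$ from Lemma 4. By Lemma 5, the expected number of steps at scale $j$ that start outside $\mathcal K^r$, before the exit from $D$, and are longer than $\varepsilon$ is at most $C2^{j(p-\lambda)}h(2^j)$. This is summable in $j$. Together with Lemma 4, it shows that the following holds from a late start:

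> **(O)** The iterates stay in $D$, and every stretch $\theta_k,\dots,\theta_l$ with $\theta_k,\dots,\theta_{l-1}\notin\mathcal K^r$ is a $\delta$-orbit.

By (R), property (O) holds almost surely from some time on. The same estimate shows that steps longer than $\alpha/2$ eventually start in $\mathcal K^r$. Such steps occur infinitely often, so $\mathcal K^r$ is visited infinitely often for every $r$. Hence $\mathcal C\ne\emptyset$.

*Part 2.* Let $\Omega$ be the set of limit points, and let $x\in\Omega\cap K_i$. By Lemma 6, (5) and Borel–Cantelli, applied to a countable family of balls, every open subset of $B(x,\alpha)$ is visited infinitely often. Thus $\Omega\cap K_i$ is both open and closed in the connected set $K_i$. For $i\in\mathcal C$, it follows that $K_i\subset\Omega$, and then that $K_i^\alpha\subset\Omega$.

If also $i\to j$, then $\Omega$ contains a point $z\in B_j$. Let $P\subset B_j$ be a compact neighborhood of $\{z\}\cup K_j$. By Lemma 3.1, for small $\delta$ all $\delta$-orbits from $P$ stay in a fixed compact subset of $B_j$. This subset has positive distance from the other valleys. By (O), for small $r$, the first visit to $\mathcal K^r$ following a late visit to $P$ lies in $K_j^r$. Hence $j\in\mathcal C$.

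*Part 3.* Choose $r$ and $\delta$ so that the sets $K_i^r$ are disjoint subsets of $D_0$ and Lemma 7 applies to every pair with $i\not\rightsquigarrow j$. Let $n<n'$ be consecutive visits to $\mathcal K^r$, with $\theta_n\in K_i^r$ and $\theta_{n'}\in K_j^r$. Under (O), the stretch $\theta_{n+1},\dots,\theta_{n'}$ is a $\delta$-orbit starting in $K_i^{\alpha+r}$. Therefore $i\rightsquigarrow j$. Each element of $\mathcal C$ is visited infinitely often, and part 3 follows.

*Part 4.* Let $\mathcal A$ be closed under $\rightsquigarrow$, and let $i\in\mathcal A$. From a start in $K_i^r$ with $S_0$ large enough, (O) holds with probability at least $1/2$. The preceding argument then gives $\mathcal C\subset\mathcal A$.

Such a state is reached with positive probability from any initial condition. Indeed, $s_n\to\infty$ and $\theta_n\in D$ eventually. By (5), the iterates can then follow a finite chain of steps shorter than $\alpha$ into $K_i^r$.

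*Part 1.* Valleys outside $\mathcal C$ eventually stay at positive distance from the iterates. So it suffices to show $\mathbb P(\theta_n\notin\mathcal K^r)\to0$ for each $r$. Take $r'$ and $\delta$ from Lemma 3.3 and $\varepsilon$ from Lemma 1.3. Put $\ell_j=\lceil2^{j(p-\lambda/3)}\rceil$, and let $j(n)$ be the scale of step $n$.

Apply Lemma 5 with radius $r'$. By Markov's inequality, from a late start $Q_j\le2^{j(p-\lambda/2)}$ for all $j$. Let $k(n)$ be the last visit to $\mathcal K^{r'}$ up to time $n$. By (R), almost surely for all large $n$,

$$n-k(n)\le\ell_{j(n)}\qquad\text{and}\qquad\theta_{k(n)},\dots,\theta_n\in D. \tag{7}$$

For deterministic $n$ and $j$, consider the indices $k\ge1$ with $n-\ell_j\le k<n$. Let $E_{n,j}$ be the event that, over these indices, one of the following occurs:

- $\sum_k\mathbf 1\{\theta_k\in D\}\|G_k\|^2\ge4^j/2$;
- the martingale with increments $\mathbf 1\{\theta_k\in D,\ s_k\ge2^{j-1}\}(\Delta_k-\mathbb E_k\Delta_k)$ oscillates by more than $\varepsilon$.

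As in Lemma 4, $\mathbb P(E_{n,j})\le C\ell_jq(2^j)\le C\ell_jh(2^j)$. This is summable in $j$, uniformly in $n$.

Suppose (7) holds, $j(n)$ is large, and $E_{n,j(n)}$ fails. Then $s_{k(n)}\ge2^{j(n)-1}$, so $\theta_{k(n)},\dots,\theta_n$ is a $\delta$-orbit by Lemma 1.3. Hence $\theta_n\in\mathcal K^r$. Since $j(n)\to\infty$ almost surely, for every large $j_0$,

$$\limsup_n\mathbb P(\theta_n\notin\mathcal K^r)\le C\sum_{j\ge j_0}\ell_j\,h(2^j).$$

Let $j_0\to\infty$. ∎

### C.6 Proof of Corollary 1

The inclination lemma (Palis, 1969) has the following consequence for hyperbolic rest points $x$ and $y$. If the unstable manifold of $x$ meets the stable manifold of $y$ transversally, then the stable manifold of $x$ lies in the closure of that of $y$.

Applying this along a broken flow line gives $B_j\subset\widehat B_j\subset\overline{B_j}$. Thus $d(K_i,\widehat B_j)=d(K_i,B_j)$.

If $\alpha<w_i$, the set $\{i\}$ is closed under $\rightsquigarrow$, and Theorem 3.4 applies. If $\alpha>w_i$, then $i\to j$ for some $j\neq i$, and Theorem 3.2 applies.

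For non-exceptional $\alpha$ the two relations coincide. Parts 2 and 3 of Theorem 3 show that $\mathcal C$ is a closed communicating class. Part 4 shows that every such class occurs with positive probability. ∎

### C.7 Proof of Theorem 4

By the stable manifold theorem, the stable sets of saddle components have positive codimension. So the union of the basins is dense. Every valley outside $K^*$ therefore has a $\to$-edge to a lower valley. Whenever Assumption 4 holds, Theorem 3.2 shows that $\mathcal C$ contains a global valley.

*Part 1.* No flow line leaves a valley, so $B_i\cap\widehat B_j=\emptyset$ for $j\ne i$. If the compact set $K_i^\alpha$ lies in $B_i$, no $\rightsquigarrow$-edge leaves $i$. By Theorem 3.3, $\mathcal C$ consists of one global valley. Theorem 3.1 gives the claim.

*Part 2.* Fix $r>0$ and $n_0$. From the first visit to $(K^*)^r$ after $n_0$, replace the noise by additive isotropic noise whose norm has the law of $Z$. The modified process satisfies Assumptions 2 and 4 from time $n_0$, so it visits $(K^*)^r$ almost surely. The two processes agree up to that visit. Hence $\liminf d(\theta_n,K^*)=0$ almost surely.

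We claim that $S_\infty<\infty$ almost surely. Let $V=\sqrt{g-\min g}$, which is Lipschitz, and write $d=d(\theta,K^*)$. For small $d>0$, Assumption 5 gives

$$cd\le V\le Cd,\qquad \nabla V^{\mathsf T}\nabla g\ge cd,\qquad \|\nabla^2V\|\le C/d .$$

Using Taylor's formula for $\|u\|\le d/2$ and the Lipschitz bound otherwise,

$$V(\theta+u)\le V(\theta)+\nabla V(\theta)^{\mathsf T}u+C\min(\|u\|,\|u\|^2/d).$$

Put $d_n=d(\theta_n,K^*)$. Near $K^*$, the norm $\|G_n\|$ is dominated by $Cd_nZ$, so Lemma 1.1 holds with $Cd_n$ in place of $\gamma_n$. Thus there are $r,s_*>0$ such that, for $d_n\le r$ and $s_n\ge s_*$,

$$\mathbb E_nV(\theta_{n+1})-V(\theta_n)\le-\frac{d_n}{s_n}\Big(c-C\,\mathbb E\big[Z\min(1,Z/s_n)\big]\Big)\le-\frac{c\,d_n}{2s_n}.$$

If $d_n=0$, then $G_n=0$ and the inequality is trivial.

Start at the first time with $s_n\ge s_*$ and $d_n\le r'$, where $r'<r$. By the supermartingale inequality, the iterates remain in $(K^*)^r$ with conditional probability at least $1-Cr'/r$. On that event $\sum d_n/s_n<\infty$. Hence $\sum\|G_n\|/s_n<\infty$, and so $S_\infty<\infty$.

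This starting time is almost surely finite on $\{S_\infty=\infty\}$. Therefore $\mathbb P(S_\infty=\infty)\le Cr'/r$, and letting $r'\to0$ proves the claim.

By Lemma 2 and Theorem 1, the iterates converge to a component of $J$. Since $\liminf d_n=0$, this component lies in $K^*$. ∎
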